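# On the optimal scan for the Pólya urn Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask in which order a Gibbs sampler should visit the coordinates of a Blackwell-MacQueen Pólya urn sample of size $n$, when the order may not depend on the state. For a nonatomic base measure, the systematic scan is shown to minimize the total variation distance to equilibrium after every number $k$ of updates and from every initial state. For $k\ge n$ it is the only minimizer, up to relabelling. It is also optimal among deterministic scans for every positive, exchangeable and monotone law on finitely many ordered spins, started from the maximal configuration. For the urn on a compact space with exchangeable initial states, all scans with waiting times $o(n^2)$ converge along subsequences to time-changed neutral diffusions. The possible clocks are exactly those which run at most twice as fast as that of the uniform random scan. For a nonatomic base measure, the clock determines the limiting total variation profile.

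**Keywords and phrases:** Dirichlet process, Pólya urn, Gibbs sampler, systematic scan, monotone system, Fleming-Viot process, lines of descent.

**Contents**

1. Introduction
2. The optimal scan
3. The diffusion limit under a general scan

Appendix: Background on the neutral diffusion and its lines of descent

References

## 1. Introduction

Besides being a computational tool, the Gibbs sampler offers a way of building random processes with a prescribed marginal law. In Bayesian nonparametrics, where Markov chains with Dirichlet process marginals go back to Feigin and Tweedie [8], it has been used to construct diffusions of population genetics from predictive distributions. See Walker et al. [18] and Favaro et al. [7]. Any such construction involves a choice which the target law leaves open, namely the order in which the coordinates are visited.

Let $E$ be a Polish space and $\mathcal P(E)$ its set of probability measures. Let $\alpha=\theta P_0$, with $\theta>0$ and $P_0\in\mathcal P(E)$, and denote by $\mathscr D(\cdot|\alpha)$ the law of the Dirichlet process (Ferguson [9]). A sample of size $n\ge2$ from this process has the Pólya urn law $\mathcal M_n$ of Blackwell and MacQueen [2], whose full conditionals are

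$$\frac{\theta P_0+\sum_{j\ne i}\delta_{X_j}}{\theta+n-1},\qquad i=1,\dots,n. \tag{1.1}$$

A *scan* is a sequence $i_1,i_2,\dots$ in $\{1,\dots,n\}$, either deterministic or drawn independently of everything else. It defines a chain $X(k)$, in which step $k$ redraws coordinate $i_k$ from (1.1). The associated random probability measure is

$$Q_n(k)=\beta\sum_{i=1}^nW_i\delta_{X_i(k)}+(1-\beta)H. \tag{1.2}$$

Here $\beta\sim\mathrm{Beta}(n,\theta)$, $W\sim\mathrm{Dirichlet}(1,\dots,1)$ and $H\sim\mathscr D(\cdot|\alpha)$ are independent of each other and of the chain. Whether they are redrawn at each step will be immaterial. Favaro et al. [7] show that $Q_n(k)$ is a draw from the posterior given $X(k)$. They consider the *uniform random scan*, in which the $i_k$ are independent and uniform, and obtain the neutral diffusion model as $n\to\infty$. Since every scan preserves $\mathcal M_n$, it is natural to ask which scan is best, and what becomes of the limit when the scan is changed.

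Much of the literature on scan order compares the uniform random scan with the *systematic scan* $1,2,\dots,n,1,2,\dots$. In general their mixing times can differ by polynomial factors; see He et al. [13] and Gaitonde and Mossel [10]. For monotone systems, Peres and Winkler [15] prove that, from the maximal configuration, deleting updates from a scan cannot bring the chain closer to equilibrium. This does not order different scans of equal length. Blanca and Rafid [3] find the sharp mixing time of the systematic scan for the mean-field Potts model at high temperature, and observe a gain of at least a factor two over the uniform random scan.

The means of the sampler (1.1) evolve by coordinate descent on a permutation invariant quadratic form. For these forms Gürbüzbalaban et al. [12] prove that the cyclic order has a better asymptotic rate than random reshuffling, which in turn beats uniform sampling by a factor tending to $e-1$ in the ill-conditioned, high-dimensional limit. With the opposite sign of the interaction, the cyclic order can be slower by a factor of order $n^2$ (Sun and Ye [16]). For Moran and urn chains with finitely many types and uniform random updates, convergence rates are given by Donnelly and Rodrigues [5] and Khare and Zhou [14]. Diffusion limits with unequal, but time-homogeneous, update rates are obtained by Chen et al. [4] and Athreya et al. [1].

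In the present paper we optimize over all scans at once. For nonatomic $P_0$ the systematic scan turns out to be the closest to equilibrium, for every $n$, $\theta$, initial state and number of steps, with no loss of constants. As soon as there are enough steps to visit every coordinate, it is the only optimal scan up to relabelling. The optimality comes from a rearrangement argument for exchangeable monotone laws, which also covers the Curie-Weiss model started from the all-plus state. We know of no earlier result of this exact kind for these models.

We then determine how much is gained. Take $E$ compact and an exchangeable initial state. If no coordinate is left idle for order $n^2$ steps, the scan affects the limit only through a deterministic clock, whose speed can be anything between $0$ and $2$. The speed is $1$ for the uniform random scan, $3/2$ for back-and-forth sweeps, $e-1$ for reshuffled sweeps and $2$ for the systematic scan.

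Section 2 contains the results for finite $n$, and Section 3 the limit theorems. The facts we need on the neutral diffusion are collected in the Appendix.

## 2. The optimal scan

We begin with a finite totally ordered set $\mathbb S$ and a strictly positive exchangeable law $\pi$ on $\mathbb S^n$, which is ordered coordinatewise. Let $\pi(z|y)$ be the conditional probability that a coordinate equals $z$, given that the others equal $y\in\mathbb S^{n-1}$. It is symmetric in $y$. Call $\pi$ *monotone* if $\pi(\cdot|y)$ is stochastically increasing in $y$. Examples are the ferromagnetic Curie-Weiss model, at any temperature and field, and all mixtures of i.i.d. Bernoulli laws with success probability in $(0,1)$.

Write $K_i$ for the Gibbs update of coordinate $i$ and $\preceq$ for the stochastic order. For a continuous convex function $\Phi$ on $[0,\infty)$, put

$$D_\Phi(\mu)=\sum_x\pi(x)\,\Phi\big(\mu(x)/\pi(x)\big).$$

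This includes total variation, relative entropy and the chi-square distance. The following lemma is essentially Lemmas 2.1 and 2.4 of Peres and Winkler [15].

**Lemma 2.1.** *Let $\pi$ be monotone.*

*(i) If $F$ is increasing, so is $K_iF$. Hence $\mu\preceq\nu$ implies $\mu K_i\preceq\nu K_i$.*

*(ii) If $\mu/\pi$ is increasing and $\mu\preceq\nu$, then $D_\Phi(\mu)\le D_\Phi(\nu)$.*

*Proof.* Part (i) follows from the definition. For (ii), let $\Phi'$ be the right derivative. Then $D_\Phi(\nu)-D_\Phi(\mu)\ge\sum_x\Phi'(\mu(x)/\pi(x))(\nu(x)-\mu(x))\ge0$, since $\Phi'(\mu/\pi)$ is increasing. If $\Phi'(0)=-\infty$, apply this to $\Phi(\cdot+\varepsilon)$ and let $\varepsilon\to0$. □

The next result compares scans of equal length. The idea is to name the coordinates by their age rather than by their label.

**Theorem 2.2.** *Let $\pi$ be strictly positive, exchangeable and monotone. Starting from the maximal configuration, let $\mu_k$ be the law after $k$ steps of the systematic scan, and $\nu_k$ the law after $k$ steps of any deterministic scan. Then, after a permutation of the coordinates, $\mu_k\preceq\nu_k$. Moreover $D_\Phi(\mu_k)\le D_\Phi(\nu_k)$ for every $k$ and every $\Phi$.*

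*Proof.* Label the coordinates in the order of their first visit. At each time, list them from the least recently to the most recently updated, with the unvisited ones at the front in the order of their labels. If the coordinate in position $r$ is updated, the listed configuration moves according to the kernel

$$R_r:\quad x\longmapsto(x_{-r},z),\qquad z\sim\pi(\cdot|x_{-r}),$$

where $x_{-r}$ is $x$ with entry $r$ deleted. A scan thus corresponds to a sequence of positions $r_1,r_2,\dots$, and the systematic scan to $r_s\equiv1$. Listing does not change $D_\Phi$, so we may take

$$\mu_k=\mu_0R_1^k,\qquad \nu_k=\mu_0R_{r_1}\cdots R_{r_k}.$$

By Lemma 2.1, each $R_r$ preserves the stochastic order.

Let $x^j$ denote $x$ with entries $j$ and $j+1$ exchanged. Call a function $h$ *sorted* if it is increasing and $h(x)\ge h(x^j)$ whenever $x_j\ge x_{j+1}$. We claim that $h_k=\mu_k/\pi$ is sorted. This is clear for $k=0$. By exchangeability,

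$$h_k(y,z)=\sum_{a\in\mathbb S}h_{k-1}(a,y)\,\pi(a|y),\qquad y\in\mathbb S^{n-1},\ z\in\mathbb S. \tag{2.1}$$

If $h_{k-1}$ is sorted, then $h_k$ is increasing by Lemma 2.1. For $j\le n-2$, the required inequality is inherited from $h_{k-1}$, because $\pi(a|y)$ is symmetric in $y$. For $j=n-1$, the exchange lowers entry $n-1$ and raises entry $n$, on which $h_k$ does not depend. The claim follows.

Now let $F$ be any function and put $G(y)=\sum_zF(y,z)\pi(z|y)$, so that $R_rF(x)=G(x_{-r})$. Pairing $x$ with $x^r$ gives

$$\mu_kR_{r+1}F-\mu_kR_rF=\sum_{x:\,x_r>x_{r+1}}\pi(x)\big[h_k(x)-h_k(x^r)\big]\big[G(x_{-(r+1)})-G(x_{-r})\big]. \tag{2.2}$$

The first bracket is nonnegative. If $F$ is increasing, so is $G$, and the second bracket is nonnegative too. Hence

$$\mu_kR_1\preceq\mu_kR_2\preceq\dots\preceq\mu_kR_n. \tag{2.3}$$

By induction on $k$,

$$\mu_k=\mu_{k-1}R_1\preceq\mu_{k-1}R_{r_k}\preceq\nu_{k-1}R_{r_k}=\nu_k.$$

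Since $h_k$ is increasing, Lemma 2.1(ii) completes the proof. □

We now return to the urn. Realize (1.1) by drawing from $P_0$ with probability $\theta/(\theta+n-1)$, and by copying each of the other coordinates with probability $1/(\theta+n-1)$. Call every coordinate *old* at time $0$, and call an updated coordinate old if and only if it has copied an old one. Let $T$ be the first time at which no coordinate is old. Its law depends only on $n$, $\theta$ and the scan.

**Lemma 2.3.** *For any $P_0$, initial state and scan, the conditional law of $X(k)$ given $\{T\le k\}$ is $\mathcal M_n$, whenever this event has positive probability.*

*Proof.* Condition on the scan. We show by induction that, given the sets of old coordinates at times $0,\dots,k$, the remaining coordinates at time $k$ form a Pólya urn sample.

Suppose that $m$ coordinates other than $i_k$ are not old at time $k-1$. By the induction hypothesis they have law $\mathcal M_m$. Whether $i_k$ becomes old is independent of their values. If it does not, its new value is drawn from $\theta P_0$ plus their $m$ point masses, divided by $\theta+m$. This extends $\mathcal M_m$ to $\mathcal M_{m+1}$. □

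The following theorem identifies the optimal scan for the urn and for the process (1.2).

**Theorem 2.4.** *Let $P_0$ be nonatomic. For every initial state $X(0)\in E^n$, every scan and every $k$,*

$$d_n(k):=\big\|\mathcal L(X(k))-\mathcal M_n\big\|_{TV}=\big\|\mathcal L(Q_n(k))-\mathscr D(\cdot|\alpha)\big\|_{TV}=\mathbb P(T>k). \tag{2.4}$$

*This quantity is minimized by the systematic scan. If $k\ge n$, a scan attains the minimum if and only if, almost surely, any $n$ consecutive terms of $i_1,\dots,i_k$ are distinct.*

*Proof.* On $\{T\le k\}$ the vector $X(k)$ has law $\mathcal M_n$, and so $Q_n(k)$ has law $\mathscr D(\cdot|\alpha)$. On $\{T>k\}$ one of the initial values appears in $X(k)$ and is an atom of $Q_n(k)$. Since $P_0$ is nonatomic, these events are null under $\mathcal M_n$ and $\mathscr D(\cdot|\alpha)$ respectively. This proves (2.4). As $\mathbb P(T>k)$ is linear in the law of the scan, it remains to treat deterministic scans.

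Consider the urn with the same $n$ and $\theta$ on $\{0,1\}$, with uniform base measure, started from $\mathbf 1=(1,\dots,1)$. Its law $\pi$ is monotone, because

$$\pi(1|y)=\frac{\theta/2+\sum_jy_j}{\theta+n-1}.$$

By Lemma 2.3, $\nu_k(\mathbf 0)=\mathbb P(T\le k)\,\pi(\mathbf 0)$. Theorem 2.2 gives $\nu_k(\mathbf 0)\le\mu_k(\mathbf 0)$, which proves optimality.

For uniqueness we need two strict versions of the inequalities above. Say that an increasing $F\ge0$ is *strict in coordinate $j$* if lowering $x_j$ from $1$ to $0$ strictly decreases $F(x)$ whenever $F(x)>0$.

*(a) The function $K_{j_m}\cdots K_{j_1}1_{\{\mathbf 1\}}$ is strict in every coordinate other than $j_m$.*

The indicator itself is strict in all coordinates, and repeating an update changes nothing. So it suffices to show that if $F$ is strict in coordinate $i$, then $K_iF$ is strict in all the others. Let $F_0(x)$ and $F_1(x)$ be the values of $F$ when $x_i$ is set to $0$ and to $1$. Then

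$$K_iF(x)=\pi(0|x_{-i})F_0(x)+\pi(1|x_{-i})F_1(x).$$

If this is positive, then $F_1(x)>F_0(x)$. Lowering another coordinate does not increase $F_0$ or $F_1$, and strictly decreases $\pi(1|x_{-i})$. This proves (a). The same statement holds with $0$ and $1$ interchanged.

*(b) If $h_m(x)>0$ and $x_j>x_{j+1}$, then $h_m(x)>h_m(x^j)$.*

This is vacuous for $m=0$. For $j\le n-2$ it follows by induction from the term $a=1$ in (2.1). For $j=n-1$ it follows from (a).

Now let $k\ge n$, and take a scan which violates the stated condition. In the notation of the previous proof, there is a first $s\le k$ with $r_s>1$. We may assume that every coordinate is visited by step $k$, since otherwise $\mathbb P(T\le k)=0$, which is not optimal. Put $r=\max(1,n-s+1)$. Then $r<r_s$, because a first visit always takes place in position $1$. Let

$$F=R_{r_{s+1}}\cdots R_{r_k}1_{\{\mathbf 0\}},$$

which is decreasing, and let $G$ be as in (2.2). Let $x$ consist of $r$ ones followed by $n-r$ zeros.

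All positions that are unvisited at time $s-1$ carry a one in $x$. So $h_{s-1}(x)>0$, and (b) gives $h_{s-1}(x)>h_{s-1}(x^r)$. The $r-1$ ones of $x_{-r}$ are in positions that are visited after step $s$, so $G(x_{-r})>0$. Up to relabelling, $G$ is a function of the form (a) with $0$ and $1$ interchanged, whose exceptional coordinate is the last. Hence $G(x_{-(r+1)})<G(x_{-r})$.

Thus the term of $x$ in (2.2), taken at time $s-1$, is strictly negative, and no term is positive. Using (2.3) and Theorem 2.2,

$$\nu_k(\mathbf 0)=\mu_{s-1}R_{r_s}F\le\mu_{s-1}R_{r+1}F<\mu_{s-1}R_rF\le\mu_{s-1}R_1F\le\mu_k(\mathbf 0).$$

So the scan is not optimal. Conversely, a scan satisfying the condition is a relabelling of the systematic one up to step $k$. □

## 3. The diffusion limit under a general scan

We now let $n\to\infty$, with a deterministic scan given for each $n$. Write $\bar X(k)=n^{-1}\sum_i\delta_{X_i(k)}$ and $\mu f=\int f\,d\mu$. Under a general scan $\bar X$ is not a Markov chain. We therefore weight each coordinate by its expected contribution to the future population. Weighted averages of this kind are standard for voter models, see Chen et al. [4], but here the weights must change with time.

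Fix a step $l$ and a vector $w\in\mathbb R^n$. Put $w_l=w$ and, for $s=l,\dots,1$,

$$u_s=w_s(i_s),\qquad w_{s-1}(i_s)=0,\qquad w_{s-1}(j)=w_s(j)+\frac{u_s}{n-1}\quad(j\ne i_s). \tag{3.1}$$

This recursion is linear and preserves $\Sigma=\sum_iw(i)$. For measurable $f:E\to[0,1]$, let $Y_s=\sum_iw_s(i)f(X_i(s))$. We denote by $\|\cdot\|$ the Euclidean norm.

**Lemma 3.1.** *Let $0\le k\le l\le bn^2$, and let $C$ denote constants depending only on $b$ and $\theta$. Then*

$$\|w_k\|^2=\|w_l\|^2-\frac n{n-1}\sum_{k<s\le l}\Big(u_s^2-\frac{2\Sigma}nu_s\Big), \tag{3.2}$$

$$\|Y_l-Y_k\|_{L^4}\le C\Big(\sum_{k<s\le l}u_s^2\Big)^{1/2}. \tag{3.3}$$

*If moreover $X(0)$ is exchangeable and $\Sigma=0$, then*

$$\Big\|\sum_iw(i)f(X_i(l))\Big\|_{L^4}\le C\|w\|. \tag{3.4}$$

*Proof.* Expanding the squares in (3.1) gives (3.2). Let $m_s$ be the average of $f(X_j(s-1))$ over $j\ne i_s$. By (3.1) and (1.1),

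$$Y_s-Y_{s-1}=u_s\big[f(X_{i_s}(s))-m_s\big]=u_s\xi_s+\frac{\theta u_s}{\theta+n-1}(P_0f-m_s), \tag{3.5}$$

where the $\xi_s$ are martingale differences bounded by $1$. Azuma's inequality for the first term, and the Cauchy-Schwarz inequality for the second, give (3.3).

If $\Sigma=0$, then (3.2) shows that $\|w_0\|^2+\sum_{s\le l}u_s^2\le\|w\|^2$. So (3.4) follows once $\|Y_0\|_{L^4}\le C\|w_0\|$. Given the unordered initial values, their arrangement is uniform and $Y_0$ has mean zero. Reveal the coordinates in decreasing order of $|w_0(i)|$. Exchanging the value at $i$ with one revealed later changes $Y_0$ by at most $2|w_0(i)|$. This bounds the increments of the Doob martingale, and Azuma's inequality applies again. □

Let $\bar p=(1/n,\dots,1/n)$, and write $p^l_s$ and $u^l_s$ for the solution of (3.1) with $w=\bar p$. For a probability vector $w$, identity (3.2) becomes

$$\|w_k-\bar p\|^2+\frac n{n-1}\sum_{k<s\le l}\Big(u_s-\frac1n\Big)^2=\|w_l-\bar p\|^2+\frac{l-k}{n(n-1)}. \tag{3.6}$$

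In particular, for every scan,

$$\|p^l_k-\bar p\|^2\le\frac{2(l-k)}{n^2},\qquad\sum_{k<s\le l}(u^l_s)^2\le\frac{4(l-k)}{n^2},\qquad\sum_{k<s\le l}u_s^l\le\frac{2(l-k)}n. \tag{3.7}$$

If $u_s$ and $u_s'$ arise from two probability vectors $w$ and $w'$ at step $l$, then (3.2) applied to $w-w'$ gives

$$\frac2n\sum_{s\le l}|u_s-u_s'|\le\frac{2\sqrt l}n\,\|w-w'\|. \tag{3.8}$$

Put $k_n(t)=\lfloor n^2t/2\rfloor$, and define the *clock* of the scan by

$$\tau_n(t)=\frac2n\sum_{s\le k_n(t)}u_s^{k_n(t)}.$$

The sum is the expected number of updates along the ancestry of a randomly chosen coordinate, in the absence of mutation. Let $L_n(t)$ be the length of the longest run of steps, among the first $k_n(t)$, in which some fixed coordinate is never visited. We assume that

$$L_n(t)=o(n^2)\qquad\text{for every }t>0. \tag{3.9}$$

The next result shows that, under this condition, the clock is the only trace of the scan left in the limit.

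**Theorem 3.2.** *Assume (3.9).*

*(i) The sequence $\tau_n$ is relatively compact for locally uniform convergence. Each limit $\tau$ satisfies*

$$\tau(0)=0,\qquad0\le\tau(t)-\tau(t')\le2(t-t')\quad\text{for }t'\le t. \tag{3.10}$$

*(ii) Suppose in addition that $\tau_n\to\tau$, that $E$ is compact, that $X(0)$ is exchangeable, and that the law of $\bar X(0)$ converges weakly to $\nu$. Let $S$ be the neutral diffusion with parameter $\alpha$ and initial law $\nu$. Then both $\bar X(k_n(\cdot))$ and $Q_n(k_n(\cdot))$ converge in distribution to $S(\tau(\cdot))$ in $D_{\mathcal P(E)}[0,\infty)$.*

*Proof.* Fix $t_0$ and work on $[0,t_0]$. Write $p_s$ and $u_s$ for $p_s^\ell$ and $u_s^\ell$, where $\ell=k_n(t_0)$.

*The clock.* In (3.1) the weight of a coordinate is reset to zero at each of its visits, and otherwise grows by $u_s/(n-1)$. Apply the Cauchy-Schwarz inequality to a run of at most $L_n(t_0)$ steps, and use (3.7). This gives

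$$\max_{s,j}p_s(j)\le\eta_n:=\frac1n+\frac{\sqrt{2t_0L_n(t_0)}}{n-1}\longrightarrow0.$$

Hence $u_s\le\eta_n$ and $\|p_s-\bar p\|^2\le\|p_s\|^2\le\eta_n$. Define the nondecreasing functions

$$\tau_n'(t)=\frac2n\sum_{s\le k_n(t)}u_s,\qquad\tau_n''(t)=\sum_{s\le k_n(t)}u_s^2.$$

By (3.8) and (3.2) respectively, uniformly on $[0,t_0]$,

$$|\tau_n'-\tau_n|\le\sqrt{2t_0\eta_n},\qquad|\tau_n'-\tau_n''|\le\eta_n. \tag{3.11}$$

For $k\le l\le\ell$, identity (3.6) gives $\sum_{k<s\le l}(u_s-1/n)^2\le(l-k)/n^2+\eta_n$. Therefore

$$\sum_{k<s\le l}u_s\le\frac{2(l-k)}n+\sqrt{\ell\eta_n}.$$

Thus $\tau_n'(t)-\tau_n'(t')\le2(t-t')+o(1)$ uniformly, and (i) follows.

*Tightness.* Let $f:E\to[0,1]$ be continuous and $k\le l\le\ell$. Taking $Y$ with terminal weights $\bar p$ at step $l$, we have

$$\bar X(l)f-\bar X(k)f=(Y_l-Y_k)+\sum_i\big(p^l_k(i)-1/n\big)f(X_i(k)).$$

By (3.3), (3.4) and (3.7), the fourth moment of this difference is at most $C\big((l-k)/n^2\big)^2$. Since $\mathcal P(E)$ is compact, Kolmogorov's criterion shows that $\bar X(k_n(\cdot))$ is tight, with continuous limits.

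*Identification of the limit.* Now put $Y_s=\sum_ip_s(i)f(X_i(s))$. By (3.4),

$$\max_{s\le\ell}\|Y_s-\bar X(s)f\|_{L^4}\le C\sqrt{\eta_n}. \tag{3.12}$$

Let $\phi$ be a polynomial and write $\mu=\bar X(s-1)$. By (3.5) and Taylor's formula, the conditional mean of $\phi(Y_s)-\phi(Y_{s-1})$ given the past is

$$\frac{2u_s}n\cdot\frac\theta2(P_0f-\mu f)\,\phi'(Y_{s-1})+\frac{u_s^2}2\big(\mu(f^2)-(\mu f)^2\big)\phi''(Y_{s-1})+O\Big(\frac{u_s}{n^2}+\frac{u_s^2}n+u_s^3\Big).$$

The error terms sum to $O(\eta_n)$. The coefficients $2u_s/n$ and $u_s^2$ are deterministic and have bounded sums, so (3.12) allows us to replace $Y$ by $\bar Xf$ with a total error vanishing in $L^1$. By (3.11), both sets of coefficients converge to the measure $d\tau$. Hence, for any limit $Z$ and for $\varphi(\mu)=\phi(\mu f)$, the process

$$\varphi(Z(t))-\int_0^t\mathbb A\varphi(Z(r))\,d\tau(r)$$

is a martingale, with $\mathbb A$ as in (A.1).

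Taking $\phi(y)=y$ and $\phi(y)=y^2$ shows that $Z$ is constant on every interval on which $\tau$ is constant. Thus $Z=\tilde S\circ\tau$, where $\tilde S(r)=Z(\inf\{t:\tau(t)\ge r\})$ is continuous and solves the martingale problem for $\mathbb A$ on the range of $\tau$. By uniqueness, $Z$ has the law of $S\circ\tau$.

*Passing to $Q_n$.* Write $W_i=\epsilon_i/(n\bar\epsilon)$, where the $\epsilon_i$ are independent standard exponentials and their average $\bar\epsilon$ is independent of $W$. Put $g_i=f(X_i(k))-\bar X(k)f$. Then

$$\bar\epsilon\sum_iW_ig_i=\frac1n\sum_i(\epsilon_i-1)g_i.$$

The right-hand side has sixth moment $O(n^{-3})$, while $\mathbb E\bar\epsilon^{\,6}\ge1$ and $\mathbb E(1-\beta)^6=O(n^{-6})$. So $\mathbb E|Q_n(k)f-\bar X(k)f|^6=O(n^{-3})$, uniformly in $k$. A union bound over the $O(n^2)$ steps shows that $\max_{k\le\ell}|Q_n(k)f-\bar X(k)f|\to0$ in probability. □

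The order $o(n^2)$ in (3.9) cannot be relaxed to $O(n^2)$. Start from $(x,\dots,x)$, never visit coordinate $n$, and scan the others systematically. These then perform the sampler of size $n-1$ with parameter $\alpha+\delta_x$, so the mutation measure of the limit is changed.

If the scan is random, and $L_n(t)/n^2\to0$ and $\tau_n(t)\to\tau(t)$ in probability with $\tau$ deterministic, then part (ii) still holds. It suffices to condition on the scan and pass to almost surely convergent subsequences. The same remark applies to Theorem 3.4 below.

The following proposition computes the clock of four usual scans, and shows that (3.10) is the only constraint. The constant $e-1$ is the one found for the means in [12].

**Proposition 3.3.** *Each of the following scans satisfies (3.9) and $\tau_n(t)\to ct$, in probability when the scan is random.*

| Scan | $c$ |
|---|---|
| uniform random scan | $1$ |
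| back-and-forth sweeps $1,\dots,n,n,\dots,1,1,\dots$ | $3/2$ |
| sweeps in independent uniformly random orders | $e-1$ |
| systematic scan | $2$ |

*Moreover, every function satisfying (3.10) is the limiting clock of a sequence of deterministic scans satisfying (3.9).*

*Proof.* For the uniform random scan, the probability that $L_n(t)>n^{3/2}$ is at most $nk_n(t)e^{-\sqrt n}$. For the other three, $L_n(t)\le2n$. By (3.7) and (3.8), we may discard an incomplete last sweep, and we may replace $\bar p$ by any probability vector with entries $O(1/n)$.

For the uniform random scan, $i_s$ is independent of $p^l_s$. So the $u^l_s-1/n$ are martingale differences in reversed time. Their sum has bounded variance by (3.6), and $c=1$.

For the systematic scan, give weight $2(n-1-m)/(n(n-1))$ to the coordinate last visited $m$ steps earlier, for $0\le m\le n-1$. Recursion (3.1) reproduces this profile, with $u_s\equiv2/n$. Hence $c=2$.

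For the remaining two scans, number the coordinates $j=1,\dots,n$ in the order in which (3.1) meets them during a sweep. Since there are $nt/2+O(1)$ sweeps, $c$ is the limiting sum of the $u_s$ over one sweep.

For back-and-forth sweeps, start from the probability vector

$$q_j=\frac{\gamma(j-1)(2n-j)}{2(n-1)},\qquad\gamma=\frac6{n(2n-1)}.$$

By induction, the $j$th value of $u$ in the sweep is $\gamma(j-1)$. At the end of the sweep coordinate $j$ has weight $\gamma(n-1)^{-1}\sum_{i>j}(i-1)=q_{n+1-j}$. So the profile repeats, and each sweep contributes $3(n-1)/(2n-1)\to3/2$.

For random orders, a unit weight on the $j$th coordinate contributes $b_j$ to the sum over the sweep, where $b_j=1+(n-1)^{-1}\sum_{i>j}b_i$. Thus $b_j=(n/(n-1))^{n-j}\le e$. Given the later sweeps, the contribution of a sweep is therefore bounded by $e$ and has mean $n^{-1}\sum_jb_j\to e-1$. The martingale law of large numbers gives $c=e-1$.

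Finally, given $\tau$ satisfying (3.10), let $i_k\equiv J_n(k)\pmod n$, where

$$J_n(k)=\Big\lceil(1-n^{-1/2})\frac{n^2}4\,\tau(2k/n^2)+n^{-1/2}k\Big\rceil.$$

The increments of $J_n$ are $0$ or $1$, and $L_n(t)=O(n^{3/2})$. Immediate repetitions have no effect in (3.1). So the computation for the systematic scan gives $\tau_n(t)=4J_n(k_n(t))/n^2+o(1)\to\tau(t)$. □

Weak convergence of paths does not by itself control total variation. Our last result shows that the same clock nevertheless governs the distance (2.4). For the uniform random scan this is the classical computation of lines of descent (Griffiths [11], Tavaré [17]). The new point is the exact identity (3.13), which holds for every scan. Let

$$\lambda_m=\frac{m(m+\theta-1)}2,\qquad\zeta=\sum_{m\ge1}\frac{\epsilon_m}{\lambda_m},$$

with $\epsilon_m$ independent standard exponentials.

**Theorem 3.4.** *Let $P_0$ be nonatomic, assume (3.9), and suppose that $\tau_n\to\tau$. Then, for every $t\ge0$ and arbitrary initial states,*

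$$d_n(k_n(t))\longrightarrow\mathbb P(\zeta>\tau(t)).$$

*Proof.* Let $k=k_n(t)$, and trace the ancestry of all the coordinates backwards from $A_k=\{1,\dots,n\}$. If $i_s\notin A_s$, put $A_{s-1}=A_s$. Otherwise remove $i_s$ and add the coordinate which it copied, if any. With $N=|A_0|$, we have $\{T\le k\}=\{N=0\}$.

Let $A'_s$ be the same process started at step $k$ from a uniformly chosen set of size $m$, and put $\sigma_m=\mathbb P(|A'_0|=m)$. We claim that

$$\mathbb E\,\psi_m(N)=\psi_m(n)\,\sigma_m,\qquad\psi_m(a)=\frac{a(a-1)\cdots(a-m+1)}{(a+\theta)(a+\theta+1)\cdots(a+\theta+m-1)}. \tag{3.13}$$

Let $c_a$ be the reciprocal of the denominator of $\psi_m(a)$, and let $\kappa=\theta+n-1$. For sets $B$ of size $m$, define $\rho_s(B)=\mathbb E\big[c_{|A_s|}1\{B\subset A_s\}\big]$. Write $i=i_s$. Clearly $\rho_{s-1}(B)=0$ if $i\in B$. For $i\notin B$ we show that

$$\rho_{s-1}(B)=\rho_s(B)+\frac1\kappa\sum_{j\in B}\rho_s\big((B\setminus\{j\})\cup\{i\}\big). \tag{3.14}$$

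Condition on $A_s=A$, with $|A|=a$. If $i\notin A$, both sides equal $c_a1\{B\subset A\}$. If $i\in A$, then $i$ is replaced by each $j\notin A$ with probability $1/\kappa$, and is simply removed with probability $(a-1+\theta)/\kappa$. There are three cases.

- If $B\subset A$, use $(a-1+\theta)c_{a-1}=(a+\theta+m-1)c_a$. The left-hand side is $[(n-a)c_a+(a-1+\theta)c_{a-1}]/\kappa=(1+m/\kappa)c_a$, which equals the right-hand side.
- If $|B\setminus A|=1$, both sides equal $c_a/\kappa$.
- If $|B\setminus A|\ge2$, both sides vanish.

The probabilities $\mathbb P(A'_s=B)$ satisfy the same recursion, and at $s=k$ we have $\rho_k(B)=\binom nmc_n\,\mathbb P(A'_k=B)$. So this relation also holds at $s=0$. Summing over $B$ gives (3.13).

To find the limit of $\sigma_m$, run the same scan on $\{0,1\}$ with base measure $\delta_0$ and i.i.d. Bernoulli$(z)$ initial values. The probability that $m$ randomly chosen distinct coordinates all equal $1$ at step $k$ is a polynomial in $z$ of degree at most $m$. Its coefficient of $z^m$ is $\sigma_m$. By Theorem 3.2, this polynomial converges for each $z\in[0,1]$ to $\mathbb E_z[V(\tau(t))^m]$, where $V$ is the diffusion described in the Appendix. Hence the coefficients converge, and $\sigma_m\to e^{-\lambda_m\tau(t)}$.

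Since $\psi_m(n)\to1$, we obtain $\mathbb E\psi_m(N)\to e^{-\lambda_m\tau(t)}$ for every $m$. The functions $\psi_m$ are continuous on the compact space $\{0,1,\dots,\infty\}$, with $\psi_m(\infty)=1$, and they determine laws on it. By (A.2), $N$ therefore converges in distribution to $N_\infty(\tau(t))$. As $0$ is an isolated point, $\mathbb P(N>0)\to\mathbb P(\zeta>\tau(t))$, and (2.4) completes the proof. □

For $0<\varepsilon<1$, define $z_\varepsilon$ by $\mathbb P(\zeta>z_\varepsilon)=\varepsilon$. When $P_0$ is nonatomic, the four scans of Proposition 3.3 reach distance $\varepsilon$ after $(1+o(1))\,n^2z_\varepsilon/(2c)$ steps. In particular the systematic scan asymptotically halves the mixing time of the sampler of [7], and by Theorem 2.4 no scan does better.

## Appendix: Background on the neutral diffusion and its lines of descent

Let $E$ be compact. For $\varphi(\mu)=\phi(\mu f)$, with $f\in C(E)$ and $\phi$ a polynomial, put

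$$\mathbb A\varphi(\mu)=\frac\theta2(P_0f-\mu f)\,\phi'(\mu f)+\frac12\big(\mu(f^2)-(\mu f)^2\big)\,\phi''(\mu f). \tag{A.1}$$

By polarization, these functions span all products $\mu f_1\cdots\mu f_m$. For every initial law, the martingale problem for $\mathbb A$ has a unique solution, on finite or infinite time intervals, and its paths are continuous. This solution is the neutral diffusion with parameter $\alpha$. See Ethier and Kurtz [6], Section 3.

When $E=\{0,1\}$ and $P_0=\delta_0$, the mass $V$ at $1$ has generator $\frac12z(1-z)\partial_z^2-\frac\theta2z\partial_z$. This operator maps $z^m$ to $\binom m2z^{m-1}-\lambda_mz^m$. Hence $\mathbb E_z[V(r)^m]$ is a polynomial in $z$ of degree $m$, with leading coefficient $e^{-\lambda_mr}$.

The number of lines of descent $N_\infty$ is the death process which starts from infinity and jumps from $a$ to $a-1$ at rate $\lambda_a$; see [11] and [17]. It reaches $0$ at a time distributed as $\zeta$. A direct computation gives $\lambda_a[\psi_m(a-1)-\psi_m(a)]=-\lambda_m\psi_m(a)$. Starting the process from $a$ and letting $a\to\infty$, we get

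$$\mathbb E\,\psi_m(N_\infty(r))=e^{-\lambda_mr}. \tag{A.2}$$

Finally, by partial fractions, the functions $1,\psi_1,\psi_2,\dots$ have the same linear span as $1$ and the functions $a\mapsto(a+\theta+j)^{-1}$, $j\ge0$. For a random variable $N$ in $\{0,1,\dots,\infty\}$,

$$\mathbb E\,(N+\theta+j)^{-1}=\int_0^1z^{\theta+j-1}\,\mathbb E[z^N]\,dz.$$

These moments determine $\mathbb E[z^N]$ on $(0,1)$, and hence the law of $N$.
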